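# Waiting Times for Rare Subsystem States under a Single GUE Hamiltonian

Claude

*Autonomous unpublished manuscript*

## Abstract

A subsystem of dimension $d_A$ and a bath of dimension $d_B$ start in a product state and evolve forever under one GUE Hamiltonian. We ask which density matrices the subsystem visits after it has equilibrated, and how long this takes. For fixed $d_A$ and $d_B\to\infty$, the following holds with probability tending to one. Every state $\rho$ of purity at most $2/d_A$ is visited, up to a vanishing error, by the time $16\sqrt{d_Ad_B}\,\det(d_A\rho)^{-d_B}$. For full-rank states whose overlap with the initial state is at most $2/d_A$, this exponential rate is the true one if and only if the purity is at most $2/d_A$. Above that value the wait is exponentially longer. Thus a qubit explores its whole Bloch ball. In contrast, a qutrit or any larger subsystem comes close to a pure state only when the entire system nearly recurs. We also show, uniformly in $d_A\le d_B$, that the state eventually becomes maximally entangled up to a vanishing entropy deficit. All results hold for Poissonian energies with Haar eigenvectors as well.

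## 1 Introduction

A small part of a large closed quantum system spends almost all of its time near equilibrium [1]. Random Hamiltonians make this quantitative. Vinayak and Žnidarič [2], and Chernowitz and Gritsev [3], averaged the reduced density matrix and its purity over the Gaussian Unitary Ensemble (GUE). The averages in [3] are exact at finite dimension, and they settle down after finitely many oscillations. As those authors note, no individual member of the ensemble ever settles down. Here we ask where the subsystem goes during this unending motion. Does a qubit ever flip completely? Does it disentangle from its bath without the whole system recurring? Does a qutrit?

The simplest guess treats the state as a uniformly random vector that is redrawn again and again. The subsystem would then visit every density matrix $\rho$, after a time of about $\det(d_A\rho)^{-d_B}$. However, a Hamiltonian conserves the population of each of its eigenstates. The motion is confined to a torus with half the dimension of the state space, and the guess may fail.

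Several works bear on this problem. Deutsch, Šafránek and Aguirre [4] maximized over time the weight of a state in a small subspace. They also noted, by counting equations, that complete localization requires a subspace of at least half the total dimension. Cotler, Hunter-Jones and Ranard [5] bounded rare entropy fluctuations in random circuits, and studied waiting times for Hamiltonians numerically. Kotowski and Oszmaniec [6] proved tight bounds on the recurrence time of the full state. Closest to our question, Cao and Kurchan [7,8] argued that rare expectation values are reached at times set by the entropy of a model of XY spins. They solved this model for the return probability and the spectral form factor. For a local observable it is a spin glass, which they treated numerically.

We prove that, for fixed $d_A$ and a large bath, the guess is governed by a threshold at purity $2/d_A$. At or below it, every state is approached no later than predicted. For full-rank states whose overlap with the initial state is at most $2/d_A$, we prove that the predicted exponent is exact up to the threshold and too small above it. States of rank below $d_A/2$, other than the initial one, are never approached. A qubit cannot exceed the threshold, which explains why it behaves differently from every larger subsystem. To our knowledge, neither the threshold nor an exact waiting-time exponent for a subsystem has been established before.

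Our methods have three precedents. Dudeja, Ma and Maleki [9] used a second moment calculation to show that phase retrieval with Haar matrices needs two measurements per unknown. Their factor two has the same origin as ours, and our second moment follows a similar pattern. Improving a weak second moment bound by concentration of measure goes back to Frieze [10]. Above the threshold we adapt Comets' spherical bound for spin glasses [11].

Section 2 fixes the model. As in [3], we then treat the two sources of randomness separately: the eigenvectors in section 3 and the energies in section 4. Section 5 combines them into the theorems. The longer estimates are in the appendices.

## 2 Setup

### 2.1 Bipartite System and Ensembles

Abbreviate $n=d_A\ge2$, $m=d_B$ and $d=nm$. Let $\mathbb S$ be the unit sphere of $\mathcal H_A\otimes\mathcal H_B=\mathbb C^d$, with uniform probability measure $\sigma$. For $y\in\mathbb S$ write $r(y)=\operatorname{Tr}_B|y\rangle\langle y|$. We often use $\|r(y)-r(y')\|_1\le2\|y-y'\|$. The initial state is $e=|1_A\rangle\otimes|1_B\rangle$, and

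$$\psi(t)=e^{-iHt}e,\qquad \rho_A(t)=r(\psi(t)),\qquad \gamma(t)=\operatorname{Tr}\rho_A(t)^2,\qquad a(t)=\langle e,\psi(t)\rangle .$$

The Hamiltonian is $H=V\Lambda V^\dagger$, where $V$ is Haar distributed on $\mathcal U(d)$ and independent of $\Lambda=\operatorname{diag}(E_1,\dots,E_d)$. We allow either of the two ensembles of [3]:

- **GUE:** the energies have density proportional to $\prod_{j<k}(E_j-E_k)^2\,e^{-\sum_jE_j^2/2}$.
- **Poissonian:** the energies are independent exponential variables of mean $\sqrt{d+1}$.

"With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$. In both ensembles $\|H\|\le d$ w.h.p. Except in section 5.4, $n$ is fixed. Constants $C$ do not depend on $m$ and may change from line to line. We put

$$\delta=\sqrt{(\log d)/d}.$$

### 2.2 The Torus of Phases

In the energy basis the initial state is $c=V^\dagger e$, and $\psi(t)=Vx(t)$ with $x(t)=e^{-i\Lambda t}c$. The vector $x(t)$ moves on the torus

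$$\mathbb T_c=\{(e^{i\alpha_j}c_j)_{j\le d}:\alpha\in\mathbb R^d\}.$$

Its uniform probability measure $\mu_c$ is the random phase ensemble of [12].

The vector $c$ is uniform on $\mathbb S$. Hence the populations $u_j=d|c_j|^2$ are distributed as $w_j/\bar w$, where the $w_j$ are independent exponential variables of mean one and $\bar w$ is their average. Given $c$, the matrix $V$ is uniform among unitaries with $Vc=e$. For fixed $x\in\mathbb S$ it follows that

$$Vx=\langle c,x\rangle\,e+\sqrt{1-|\langle c,x\rangle|^2}\;\xi,\tag{1}$$

with $\xi$ a uniform unit vector orthogonal to $e$.

We discard the initial relaxation by starting the clock at $t_0=8\sqrt d$, which is four Heisenberg times of the GUE. The waiting time for a density matrix $\rho$ is

$$T_\epsilon(\rho)=\inf\{t\ge t_0:\|\rho_A(t)-\rho\|_1\le\epsilon\}.$$

For uniform $y$, the matrix $r(y)$ has density proportional to $(\det r)^{m-n}$ [13]. The guess of the introduction is therefore $T_\epsilon(\rho)\approx e^{m\Sigma(\rho)}$, where

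$$\Sigma(\rho)=-\log\det(n\rho)\ge0 .$$

## 3 Angular Integral: A Randomly Placed Torus

The eigenvectors determine how the torus lies in Hilbert space. We need to know when it comes near the purifications of $\rho$. Counting dimensions cannot decide this, so we introduce a stronger notion of size.

### 3.1 Spread of a Measure

For $D>0$ and $\lambda\ge0$ let

$$\Phi_D(\lambda)=\max_{0\le q<1}\big[\lambda q+D\log(1-q^2)\big]=D\,\Phi_1(\lambda/D).$$

This function decreases with $D$. Its derivative is the maximizer, which solves $2Dq=\lambda(1-q^2)$. Hence, for a function $L$ with $L(0)=0$ and $M=L'\in(-1,1)$,

$$2DM\le\lambda(1-M^2)\ \text{ for all }\lambda\ge0\quad\Longrightarrow\quad L'\le\Phi_D'\ \text{ and }\ L\le\Phi_D .\tag{2}$$

Let $0<D\le d$. We call a probability measure $\nu$ on $\mathbb S$ **$(D,K)$-spread** if it is invariant under global phases and

$$\iint e^{\lambda\operatorname{Re}\langle y,y'\rangle}\,d\nu(y)\,d\nu(y')\le K\,e^{\Phi_D(\lambda)}\qquad\text{for all }\lambda\ge0.\tag{3}$$

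Roughly, two samples from $\nu$ overlap no more than two random vectors in $\mathbb C^D$.

To make this precise, call $\arccos|\langle y,y'\rangle|$ the angle between $y$ and $y'$. Let $N_\nu(\theta)$ be the probability that two independent samples make an angle at most $\theta$. By phase invariance, the left side of (3) is the mean of $I_0(\lambda|\langle y,y'\rangle|)$. The Bessel function satisfies $I_0(s)\ge e^s/(C\sqrt{1+s})$. Markov's inequality at $\lambda=2D\cos\theta/\sin^2\theta$ then gives

$$N_\nu(\theta)\le CK\sqrt d\,\sin^{2D-1}\theta .\tag{4}$$

### 3.2 The Torus

**Lemma 1.** *W.h.p. $\mu_c$ is $(d/2,d)$-spread. Moreover, for each $b>0$ there is $\eta_b>0$ such that w.h.p. it satisfies (3) with $D=d/2$ and $K=e^{-\eta_bd}$ for all $\lambda\ge bd$.*

At $\lambda=sd$, the left side of (3) equals $\prod_jI_0(su_j)$. We therefore study $L(s)=\mathbb E\log I_0(sw)$, with $w$ exponential of mean one. The ratio $R=I_1/I_0$ satisfies $(sR(s))'=s(1-R(s)^2)$. The exponential law satisfies $\mathbb Eh(w)=\mathbb Eh'(w)$ when $h(0)=0$. Taking $h(w)=wR(sw)$, we find for $M=L'$ and $s>0$ that

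$$M=\mathbb E[wR(sw)]=s\big(1-\mathbb E[wR(sw)^2]\big)<s(1-M^2),\tag{5}$$

where the last step is Cauchy–Schwarz. This is the hypothesis of (2) with $D=\frac12$, and it is strict. So $\Phi_{1/2}-L$ increases strictly from zero. Appendix A.1 passes from this limit to finite $d$ and completes the proof.

By translation invariance of $\mu_c$, Lemma 1 and (4) give w.h.p.

$$\mu_c\{x:|\langle c,x\rangle|\ge q\}\le Cd^{3/2}(1-q^2)^{(d-1)/2}\qquad(0\le q<1),\tag{6}$$

with an extra factor $e^{-\eta_bd}$ on the right when $q\ge b$.

### 3.3 Purifications

Let $\rho$ have eigenvalues $p_i$, eigenvectors $\phi_i$ and purity $\gamma_\rho=\sum_i p_i^2$. Let $\nu_\rho$ be the law of

$$y=\sum_i\sqrt{p_i}\,\phi_i\otimes\xi_i,$$

where the $\xi_i$ are independent uniform unit vectors of $\mathcal H_B$. Such a $y$ is an approximate purification of $\rho$, since

$$\mathbb E\|r(y)-\rho\|_2^2=\frac1m\sum_{i\ne j}p_ip_j\le\frac1m,\qquad \mathbb E|\langle e,y\rangle|^2\le\frac1m.\tag{7}$$

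For $n\le m$, let $\nu_{\max}$ be the law of the maximally entangled state $y(U)=n^{-1/2}\sum_{i\le n}|i\rangle\otimes U|i\rangle$, with $U$ Haar on $\mathcal U(m)$.

**Lemma 2.** *Put $m'=m-\frac12$. The measure $\nu_\rho$ is $(m'/\gamma_\rho,1)$-spread. If $\rho>0$, it is also $(nm',e^{m\Sigma(\rho)})$-spread. The measure $\nu_{\max}$ is $(d/2,1)$-spread.*

*Proof.* On the unit sphere of $\mathbb C^m$, the function $h=\operatorname{Re}\langle\xi',\cdot\rangle$ obeys $\nabla^2h=-2m'h$ and $|\nabla h|^2=1-h^2$. Let $M$ be the mean of $h$ under the weight $e^{\lambda h}$. The identity $\int\nabla^2e^{\lambda h}=0$ and Jensen's inequality give $2m'M\le\lambda(1-M^2)$, which is a bound of Amos [14]. By (2), the logarithm of the left side of (3) for $\nu_\rho$ is at most $m'\sum_i\Phi_1(sp_i)$, where $s=\lambda/m'$.

The derivative $\Phi_1'(s)=(\sqrt{1+s^2}-1)/s$ is concave, being the inverse of the convex increasing function $2q/(1-q^2)$. So $\Phi_1(s)/s=\int_0^1\Phi_1'(us)\,du$ is concave. Jensen's inequality with weights $p_i$ yields

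$$\sum_i\Phi_1(sp_i)\le\Phi_1(s\gamma_\rho)/\gamma_\rho,$$

which is the first claim.

The function $\Phi_1(s)+\log s$ is also concave, since its derivative is $\sqrt{1+s^{-2}}$. Jensen's inequality with equal weights yields

$$\sum_i\Phi_1(sp_i)\le n\Phi_1(s/n)+\Sigma(\rho),$$

which is the second claim.

For the third, give $\mathcal U(m)$ the Hilbert–Schmidt metric and let $h(U)=\operatorname{Re}\langle y',y(U)\rangle$. This is linear in $U$, so $\nabla^2h=-mh$. The map $U\mapsto y(U)\in\mathbb S$ is $n^{-1/2}$-Lipschitz, so $|\nabla h|^2\le(1-h^2)/n$. The same integration by parts gives $dM\le\lambda(1-M^2)$, and (2) applies with $D=d/2$. ∎

The threshold is now visible. The torus has spread $d/2$ and the purifications have spread about $m/\gamma_\rho$. The two add up to at least $d$ when $\gamma_\rho\le2/n$.

### 3.4 An Intersection Principle

The next lemma shows that this is enough for the two sets nearly to meet. The parameter $T$ lets us replace the torus by a finite stretch of the trajectory. Put $\theta_l=\pi l/(2d^3)$ for $0\le l\le d^3$.

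**Lemma 3.** *For each $\kappa\ge1$ there is $C_\kappa$ such that the following holds for large $d$ and all $T\in[1,\infty]$. Let $\nu$ be $(d/2-\kappa,d^\kappa)$-spread and, if $T<\infty$, also $(d-\kappa,d^\kappa T)$-spread. Let $\mu$ be a probability measure on $\mathbb S$ with*

$$N_\mu(\theta_l)\le d^\kappa\big(\sin^{d-1}\theta_l+1/T\big)\qquad(1\le l\le d^3).\tag{8}$$

*Then a Haar unitary $W$ satisfies $\operatorname{dist}(W\operatorname{supp}\mu,\operatorname{supp}\nu)\le C_\kappa\delta$ with probability at least $1-d^{-\kappa}$.*

The proof is in appendix A.2.

### 3.5 Releasing the Initial State

Lemma 3 does not apply directly to $V$, which is tied to the torus by $Vc=e$. We remove this constraint by a change of rank one. Take $W$ Haar and independent of $(c,E)$, set $v=Wc$, and define

$$Q=\mathbb 1-\frac{|v-e\rangle\langle v-e|}{1-\langle e,v\rangle},\qquad V=QW .$$

The operator $Q$ is unitary and $Qv=e$. Given $(c,v)$, the matrix $V$ is therefore uniform among unitaries with $Vc=e$. So $V$ has the required law, and $v$ is uniform on $\mathbb S$ and independent of $V$.

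W.h.p. $|\langle e,v\rangle|\le\frac12$. In that case

$$\|(Q-\mathbb 1)y\|=\|(Q^{-1}-\mathbb 1)y\|\le4|\langle v,y\rangle|+4|\langle e,y\rangle|.$$

Applying this to $y=Wx$ and to $y=Vx$ gives, for all $x\in\mathbb S$,

$$\|Vx-Wx\|\le4|\langle c,x\rangle|+4\min\big(|\langle e,Wx\rangle|,\,|\langle v,Vx\rangle|\big).\tag{9}$$

## 4 Radial Integral: Decoupling of the Phases

To convert sizes on the torus into times, we need one property of the energies.

**Lemma 4.** *In both ensembles, for $|t|\ge t_0$, the vector $(E_jt\bmod2\pi)_{j\le d}$ has density at most $3$ relative to the uniform probability measure.*

*Proof.* The GUE density is $|\Psi|^2$, where $\Psi$ is the normalized Slater determinant of the first $d$ Hermite functions. Hence

$$\mathbb E\,e^{i\sum_js_jE_j}=\langle\Psi,F(s_1)\otimes\dots\otimes F(s_d)\,\Psi\rangle,$$

where $F(s)$ is the $d\times d$ matrix of $e^{isE}$ between these functions. It is computed in [3]:

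$$F_{jk}(s)=e^{-s^2/2}\sqrt{j!\,k!}\sum_{l=0}^{\min(j,k)}\frac{(is)^{j+k-2l}}{l!\,(j-l)!\,(k-l)!},\qquad 0\le j,k<d .$$

This says that $F(s)=e^{-s^2/2}e^{isS^\dagger}e^{isS}$, where $S$ is the truncated lowering matrix with entries $S_{k-1,k}=\sqrt k$. Since $\|S\|\le\sqrt d$,

$$\|F(s)\|\le e^{-s^2/2+2|s|\sqrt d}\le e^{-s^2/4}\qquad\text{for }|s|\ge t_0.$$

The absolute values of the Fourier coefficients of the density therefore sum to at most $(1+2\sum_{k\ge1}e^{-16dk^2})^d<3$.

For Poissonian energies the phases are independent. Each has density at most $b/(1-e^{-b})\le1+b$, where $b=2\pi/(|t|\sqrt{d+1})\le\pi/(4d)$. The product is at most $e^{\pi/4}<3$. ∎

As a first use of the lemma, fix $\rho$ and define for a unitary $U$ the occupation

$$f_\epsilon(U)=\mu_c\{x:\|r(Ux)-\rho\|_1\le\epsilon\}.$$

For fixed $J$, $\eta>0$ and $0<\epsilon\le1$ we claim that

$$f_{2\epsilon}(V)\le e^{-mJ}\ \text{ w.h.p.}\quad\Longrightarrow\quad T_\epsilon(\rho)\ge e^{m(J-\eta)}\ \text{ w.h.p.}\tag{10}$$

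Indeed, when $\|H\|\le d$, an $\epsilon$-visit during $[t_0,T]$ keeps $\rho_A$ within $2\epsilon$ of $\rho$ for a further time $\epsilon/(2d)$. Given $V$, the expected time spent within $2\epsilon$ during $[t_0,T+1]$ is at most $3Tf_{2\epsilon}(V)$, by Lemma 4. Markov's inequality gives (10).

## 5 Final Results and Discussion

Every statement in this section holds for both ensembles.

### 5.1 States That Are Visited

**Theorem 1.** *Fix $n\ge2$. There is $C=C(n)$ such that w.h.p., simultaneously for all density matrices with $\operatorname{Tr}\rho^2\le2/n$, the time $T_{C\delta}(\rho)$ is finite. If $\rho>0$, then moreover*

$$T_{C\delta}(\rho)\le16\sqrt d\;\det(n\rho)^{-m}.$$

*Proof.* Condition on a vector $c$ satisfying (6), and take $\kappa=n^2+6$. First fix one $\rho>0$ of purity at most $2/n$, and put $T=e^{m\Sigma(\rho)}\ge1$.

*The target.* Let $\nu$ be $\nu_\rho$ conditioned on $\|r(y)-\rho\|_1\le\delta$ and $|\langle e,y\rangle|\le\delta$. By (7) this event has probability at least $\frac12$ for large $m$, so the conditioning costs at most a factor $4$ in (3). Since $m'/\gamma_\rho\ge d/2-n/4$ and $nm'=d-n/2$, Lemma 2 shows that $\nu$ meets the hypotheses of Lemma 3.

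*The trajectory.* Let $\mu'$ be the law of $x(t)$ for $t$ uniform in $[t_0,t_0+t_0T]$. Two such times differ by less than $t_0$ with probability at most $2/T$. For the other pairs, use $\langle x(t'),x(t)\rangle=\langle c,x(t-t')\rangle$. By Lemma 4 and (6), their contribution to $N_{\mu'}(\theta_l)$ has mean over the energies at most $Cd^{3/2}\sin^{d-1}\theta_l$. For the same reason, the fraction of times with $|a(t)|>C_1\delta$ has mean at most $d^{-\kappa}$ if $C_1$ is large.

Let $\mu$ be $\mu'$ conditioned on $|\langle c,x\rangle|\le C_1\delta$. Apply Markov's inequality to this fraction and to each of the $d^3$ angles. Except with probability $Cd^{9/2-\kappa}$ over the energies, we have $N_\mu\le4N_{\mu'}$ and (8) holds.

*The meeting.* Except with further probability $d^{-\kappa}$, Lemma 3 provides $t\in[t_0,2t_0T]$ and $y\in\operatorname{supp}\nu$ with $|a(t)|\le C_1\delta$ and $\|Wx(t)-y\|\le C\delta$. Then $|\langle e,Wx(t)\rangle|\le C\delta$, and (9) gives $\|\psi(t)-y\|\le C\delta$. Hence $\|\rho_A(t)-\rho\|_1\le C\delta$.

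*All states at once.* Cover the convex set of states of purity at most $2/n$ by at most $(3d)^{n^2}$ closed trace-norm balls of radius $1/d$ centred in it. In each ball choose a state of the set with largest determinant. That determinant is positive, because the set contains $\mathbb 1/n$. A union bound over the chosen states fails with probability $O(d^{-3/2})$. Every other state of the set is within $2/d$ of a chosen state with no smaller determinant, which proves the theorem. ∎

### 5.2 The Purity Threshold

**Theorem 2.** *Fix $n\ge2$ and a density matrix $\rho>0$ with $\langle1_A|\rho|1_A\rangle\le2/n$.*

*(a) For every $\eta>0$ there is $\epsilon>0$ such that $T_\epsilon(\rho)\ge e^{m(\Sigma(\rho)-\eta)}$ w.h.p.*

*(b) If $\operatorname{Tr}\rho^2>2/n$, there are $\eta,\epsilon>0$ such that $T_\epsilon(\rho)\ge e^{m(\Sigma(\rho)+\eta)}$ w.h.p.*

The proof, in appendix B, bounds the occupation and applies (10).

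For these states, Theorems 1 and 2 together say that $m^{-1}\log T_\epsilon(\rho)$ tends to $\Sigma(\rho)$, as $m\to\infty$ and then $\epsilon\to0$, **if and only if** $\operatorname{Tr}\rho^2\le2/n$.

The overlap condition prevents a partial revival of the initial state from offering a faster route to $\rho$. It is automatic for a qubit. It also excludes no full-rank spectrum, since the smallest eigenvalue can be placed on $|1_A\rangle$.

### 5.3 Qubit versus Qutrit

For $n=2$ every state has purity at most $2/n$. By Theorem 1, the trajectory is w.h.p. $C\delta$-dense in the Bloch ball. This includes all the pure states, and in particular the flipped state $|2_A\rangle$. The record purity follows an explicit law.

**Corollary.** *For $n=2$ and fixed $s>0$,*

$$\max_{t_0\le t\le e^{sm}}\gamma(t)\ \longrightarrow\ 1-\tfrac12e^{-s}\qquad\text{in probability.}$$

*Proof.* For a qubit, $e^{-\Sigma(\rho)}=2(1-\gamma_\rho)$. Theorem 1 therefore gives the lower bound. For the upper bound take $s'>s$. Cover the sphere $\{\Sigma=s'\}$ by finitely many of the balls supplied by Theorem 2(a) with $\eta<s'-s$. W.h.p. none is entered during $[t_0,e^{sm}]$. By Lemma 4, (6) and (1), $\rho_A(t_0)\to\mathbb 1/2$ in probability. So the trajectory starts inside the sphere and stays there. ∎

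Larger subsystems have forbidden regions.

**Theorem 3.** *Fix $n\ge3$ and $0<b<1$. There is $\epsilon>0$ such that w.h.p. the following holds for all real $t$. If $\rho_A(t)$ is within $\epsilon^2$ in trace norm of a state of rank less than $n/2$, then $|a(t)|^2>1-b^2$.*

*Proof.* Condition on $c$. The torus is the image of part of the ball of radius $\pi$ in $\mathbb R^d$ under the 1-Lipschitz map $s\mapsto(c_je^{is_j/|c_j|})_j$. So its subset $\{|\langle c,x\rangle|^2\le1-b^2\}$ contains an $\epsilon$-net of at most $(3\pi/\epsilon)^d$ points. Take also an $\epsilon$-net, in operator norm, of the projections on $\mathcal H_A$ of rank $k=\lfloor n/2\rfloor+1$. Its size $C_\epsilon$ does not depend on $m$.

A state of rank less than $n/2$ is annihilated by a projection of rank $k$. If the conclusion fails, some net points $x,\Pi$ therefore satisfy $\|(\Pi\otimes\mathbb 1)Vx\|\le3\epsilon$. The range of $\Pi\otimes\mathbb 1$ contains a subspace of $e^\perp$ of dimension $l=km-1$. By (1), the projection of $\xi$ on it has norm at most $3\epsilon/b$.

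The squared norm of this projection is distributed as the $l$-th smallest of $d-2$ independent uniform variables on $[0,1]$. The event thus has probability at most $2^d(3\epsilon/b)^{2l}$, and $2l\ge d+m-2$. For $3\epsilon<b$ the union bound is at most

$$C_\epsilon\,(18\pi/b)^{nm}\,(3\epsilon/b)^{m-2},$$

which tends to zero if $\epsilon$ is small. ∎

A qutrit thus becomes nearly pure only during a recurrence of the entire system, and the only pure state it approaches is its initial one.

More generally, let $P$ be a projection on $\mathcal H_A$ of rank $k$, with $P\ne\rho_A(0)$. Theorems 1 and 3 show that $P/k$ is approached with vanishing error if and only if $k\ge n/2$. For the corresponding subspaces, the necessary condition counted in [4] is also sufficient, even in the borderline case.

### 5.4 Maximal Entanglement

We now let the subsystem grow. For $n=m$ large, the late-time average purity found in [3] is about $2/n$, twice the minimum. Similarly, the entropy of a random state falls short of $\log n$ by about $\frac12$ [15]. A single trajectory eventually closes both gaps.

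**Theorem 4.** *There is an absolute constant $C$ such that, with probability tending to one as $d\to\infty$, uniformly in $2\le n\le m$,*

$$\inf_{t\ge0}\gamma(t)\le\frac1n\Big(1+C\,\frac{\log d}{d}\Big),\qquad \sup_{t\ge0}\big[-\operatorname{Tr}\rho_A(t)\log\rho_A(t)\big]\ge\log n-C\,\frac{\log d}{d}.$$

*Proof.* Let $\mu$ be $\mu_c$ conditioned on $|\langle c,x\rangle|\le C_1\delta$, and let $\nu$ be $\nu_{\max}$ conditioned on $|\langle e,y\rangle|\le\delta$. Both events have probability at least $\frac12$, by (6) and because $\mathbb E|\langle e,y\rangle|^2=1/d$. Lemma 3 applies with $T=\infty$ and $\kappa=2$. Together with (9), it gives $x\in\mathbb T_c$ and a maximally entangled $y$ with $\|Vx-y\|\le C\delta$.

The energies have a joint density, so they are almost surely rationally independent. By Kronecker's theorem, $x(t)$ comes arbitrarily close to $x$. As an $n\times m$ matrix, $y$ has operator norm $n^{-1/2}$. Also $n\delta^2\le1$. So at some time

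$$\|\rho_A(t)-\mathbb 1/n\|_2\le 2C\delta\,n^{-1/2}+C^2\delta^2\le C'\delta\,n^{-1/2}.$$

The square of the left side is $\gamma(t)-1/n$. The entropy is at least $-\log\gamma(t)$. ∎

### 5.5 Conclusions and Outlook

The averages of [3] have the same form for a qubit and a qutrit, and they distinguish GUE from Poissonian energies. For the rare excursions of a single system the situation is reversed. Our results do not depend on which energy statistics is used, while the qubit is qualitatively different from the qutrit.

Three questions remain open here. We have not found the waiting-time exponent above the threshold, nor proved a lower bound when $\langle1_A|\rho|1_A\rangle>2/n$. For $n\ge3$ we have not located the boundary of the visited set between the regions of Theorems 1 and 3. Finally, the proofs use Haar eigenvectors throughout and say nothing about local Hamiltonians. The Corollary offers a parameter-free test for the SYK and central spin models, whose averaged dynamics came closest to the GUE in [3].

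## Appendix A: Technicalities of the Angular Integral

### A.1 End of the Proof of Lemma 1

Put $L_d(s)=d^{-1}\sum_j\log I_0(su_j)$. Since $\Phi_{d/2}(sd)=d\,\Phi_{1/2}(s)$, we must bound $d(L_d-\Phi_{1/2})$.

Let $\ell(s)=\log I_0(s)-s$. Then $s\ell'(s)=-s(1-R(s))$ is bounded. So $\ell(su)$ is a Lipschitz function of $\log u$, uniformly in $s$. The empirical law of the $\log u_j$ converges in probability to the law of $\log w$ in the Wasserstein-1 distance. Also $d^{-1}\sum_ju_j=\mathbb Ew=1$ exactly. Hence $\sup_s|L_d(s)-L(s)|\to0$ in probability. Since $\Phi_{1/2}-L$ is increasing, the second claim follows with $\eta_b=\frac12(\Phi_{1/2}-L)(b)$.

It remains to treat small $s$. Let $U_k=d^{-1}\sum_ju_j^k$. Then $\sqrt d\,(U_2-2)$ is tight, while $U_4\to24$ and $U_6\to720$ in probability. We have

$$\log I_0(s)\le\frac{s^2}4-\frac{s^4}{64}+Cs^6\quad(s\ge0),\qquad \Phi_{1/2}(s)=\frac{s^2}2-\frac{s^4}4+O(s^6).$$

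Because $\frac{24}{64}-\frac14=\frac18$, there is a fixed $s_0>0$ such that w.h.p., for all $s\le s_0$,

$$L_d(s)-\Phi_{1/2}(s)\le|U_2-2|\,\frac{s^2}4-\frac{s^4}{16}\le\frac{(U_2-2)^2}4\le\frac{\log d}d .$$

Together with the second claim for $b=s_0$, this proves the first. ∎

### A.2 Proof of Lemma 3

*Smoothing.* Put $\beta=d^3$ and

$$g(x)=\mathcal N^{-1}\int e^{-\beta\|x-y\|^2/2}\,d\nu(y),$$

with $\mathcal N$ chosen so that $\tilde\nu=g\sigma$ is a probability measure. The function $g$ is phase invariant, and $\log g$ is $\beta$-Lipschitz on $\mathbb S$.

The kernel $e^{\lambda\operatorname{Re}\langle y,y'\rangle}$ is positive definite and rotation invariant. So the left side of (3) is a sum, with nonnegative coefficients, of the squared norms of the spherical harmonic components of $\nu$. Passing to $\tilde\nu$ multiplies each component by a number of modulus at most one. Thus $\tilde\nu$ has the spread properties assumed of $\nu$.

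*Second moment.* Let $Z=\int g(Wx)\,d\mu(x)$, so that $\mathbb EZ=1$. The quantity $k(\theta)=\mathbb E[g(Wx)g(Wx')]$ depends only on the angle $\theta$ between $x$ and $x'$, and $\log k$ is $\beta$-Lipschitz. Moreover, $k$ is the density of the law of the angle under $\tilde\nu\otimes\tilde\nu$ relative to its law under $\sigma\otimes\sigma$.

Write $s_l=\sin\theta_l$, so that $s_l\ge1/\beta$ for $l\ge1$. Since $N_\sigma(\theta)=\sin^{2d-2}\theta$, the interval $[\theta_{l-1},\theta_l]$ has $\sigma\otimes\sigma$-probability at least

$$s_l^{2d-4}(s_l^2-s_{l-1}^2)\ge s_l^{2d}/\beta^2 .$$

On that interval, therefore, $k\le e^{\pi/2}\beta^2s_l^{-2d}N_{\tilde\nu}(\theta_l)$. It follows that

$$\mathbb EZ^2\le e^{\pi/2}\beta^2\sum_{l=1}^{\beta}s_l^{-2d}\,N_\mu(\theta_l)\,N_{\tilde\nu}(\theta_l).$$

Insert (8). Against its first term, use (4) with $D=d/2-\kappa$. Against its second, use (4) with $D=d-\kappa$, so that $T$ cancels. Each summand is then at most $Cd^{2\kappa+1/2}s_l^{-2\kappa-2}$. Hence $\mathbb EZ^2\le d^{C}$, with $C$ depending only on $\kappa$. The Paley–Zygmund inequality gives $\mathbb P(Z\ge\frac12)\ge d^{-C}/4$.

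*Concentration.* The sphere is covered by $(9\beta)^d$ balls of radius $\beta^{-1/2}$ centred on it. So $\mathcal N\ge e^{-1/2}(9\beta)^{-d}$. If $x$ is farther than $d^{-1/2}$ from $\operatorname{supp}\nu$, then for large $d$

$$g(x)\le e^{1/2}(9\beta)^de^{-d^2/2}<\tfrac12 .$$

Thus $\mathcal D(W)=\operatorname{dist}(W\operatorname{supp}\mu,\operatorname{supp}\nu)$ is at most $d^{-1/2}$ with probability at least $d^{-C}/4$.

The function $\mathcal D$ is 1-Lipschitz in the Hilbert–Schmidt norm. Every such function of a Haar unitary satisfies $\mathbb P(|\mathcal D-\mathbb E\mathcal D|\ge s)\le2e^{-ds^2/12}$ [16]. The lower tail forces $\mathbb E\mathcal D\le C\delta$. The upper tail then gives the lemma. ∎

## Appendix B: Derivation of the Threshold

Fix $\rho$ as in Theorem 2, and write $\Sigma=\Sigma(\rho)$ and $\rho_{11}=\langle1_A|\rho|1_A\rangle$.

### B.1 Averaged Occupation and Revivals

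Condition on $c$, fix $x\in\mathbb T_c$, and put $q=|\langle c,x\rangle|$. By (1), $Vx$ is distributed as a uniform $y\in\mathbb S$ conditioned on $\langle e,y\rangle=\langle c,x\rangle$.

View $y$ as an $n\times m$ matrix with first column $\zeta$, so that $\zeta_1=\langle e,y\rangle$. Represent $y$ as a normalized Gaussian matrix and use the Wishart density for the other $m-1$ columns. The joint density of $(\zeta,r(y))$ on $\{r\ge\zeta\zeta^\dagger,\ \operatorname{Tr}r=1\}$ is then

$$C_n\,\frac{\Gamma(nm)}{\prod_{i=1}^n\Gamma(m-i)}\,\det(r-\zeta\zeta^\dagger)^{m-n-1}.$$

The prefactor is at most $m^Cn^{nm}$. By Cauchy–Schwarz,

$$\det(r-\zeta\zeta^\dagger)=(1-\zeta^\dagger r^{-1}\zeta)\det r\le(1-|\zeta_1|^2/r_{11})\det r .$$

Dividing by the density $\frac{d-1}\pi(1-q^2)^{d-2}$ of $\zeta_1$ gives

$$\mathbb P\big(\|r(Vx)-\rho\|_1\le\epsilon\,\big|\,c\big)\le\frac{m^C}{(1-q^2)^{d}}\sup_{\|r-\rho\|_1\le\epsilon}\Big[\det(nr)\,(1-q^2/r_{11})_+\Big]^{m-n-1}.$$

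Since $\rho>0$, we can fix $q_1<1$ with $q_1^2>\rho_{11}$. For small $\epsilon$ the bound vanishes when $q>q_1$. The hypothesis $\rho_{11}\le2/n$ and Bernoulli's inequality give $(1-q^2/\rho_{11})_+\le(1-q^2)^{n/2}$. By uniform continuity, for any $\eta>0$, small $\epsilon$ and large $m$, the bound is at most

$$e^{-m(\Sigma-\eta)}\,(1-q^2)^{-d/2}\,\mathbf 1_{q\le q_1}.$$

Now integrate over $x$. Cut $[0,q_1]$ into $d$ equal intervals, on each of which $(1-q^2)^{-d/2}$ varies by a bounded factor. By (6),

$$\mathbb E[f_\epsilon(V)\mid c]\le Cd^{5/2}e^{-m(\Sigma-\eta)} .$$

Since $\eta$ is arbitrary, Markov's inequality and (10) prove Theorem 2(a).

The same computation on $[b,q_1]$ gains the factor $e^{-\eta_bd}$ in (6). Choosing $\eta<\eta_b$, we obtain the following. For every $b>0$ there are $\epsilon,\eta'>0$ such that w.h.p.

$$\mu_c\{x:\|r(Vx)-\rho\|_1\le\epsilon,\ |\langle c,x\rangle|\ge b\}\le e^{-m(\Sigma+\eta')}.\tag{11}$$

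For $\epsilon\le b$, the rest of the occupation lies in

$$X=\{x\in\mathbb T_c:\|r(Vx)-\rho\|_1\le b,\ |\langle c,x\rangle|\le b\}.$$

This set depends only on $V$. The vector $v$ of section 3.5 is uniform and independent of $V$, so for each $x$ we have $\mathbb P(|\langle v,Vx\rangle|>b\mid V)\le1/(db^2)$. By Markov's inequality and (9), w.h.p. at least half of the mass of $X$ satisfies $\|Vx-Wx\|\le8b$. Therefore

$$\mu_c(X)\le2f_{17b}(W).\tag{12}$$

In view of (10)–(12), Theorem 2(b) follows once we find $\epsilon,\eta>0$ with $f_\epsilon(W)\le e^{-m(\Sigma+\eta)}$ w.h.p. Here $W$ is independent of $c$.

### B.2 Spherical Bound

Assume $n\gamma_\rho>2$. Partition $[0,\infty)$ into finitely many intervals, and let $\hat w$ be the conditional mean of the exponential variable $w$ given its interval. Since $\mathbb Ew^2=2$, a fine enough partition has

$$\frac1{\mathbb E\hat w^2}+\frac1{n\gamma_\rho}<1.\tag{13}$$

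Group the indices $j$ into blocks according to the interval containing $u_j$. Let $\mathsf A$ be the diagonal matrix whose $j$-th entry is the value of $1/\hat w$ on that interval. Put $\mathsf B=W^\dagger\big((n\rho)^{-1}\otimes\mathbb 1\big)W$.

Multiplying $W$ on the right by an independent block-diagonal Haar unitary does not change its law given $c$. Averaging over this unitary replaces $\mu_c$ by a product $\hat\mu$ of uniform measures on spheres, one for each block. By Markov's inequality it suffices to bound

$$\hat f=\hat\mu\{x:\|r(Wx)-\rho\|_1\le\epsilon\}.$$

Let $G$ be a complex Gaussian vector with covariance $(d\mathsf A)^{-1}$. Rescaling its blocks gives a sample $x$ from $\hat\mu$, independent of the block norms of $G$. The block norms of $G$ and of $c$ have the same limits. So w.h.p. over $c$, the event $\|G-x\|\le\epsilon$ has probability at least $\frac12$, and it is independent of $x$.

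If in addition $\|r(Wx)-\rho\|_1\le\epsilon$, then $\langle G,(\mathsf B+z)G\rangle\le1+z+C\epsilon$ for any fixed real $z$. Here we used $\operatorname{Tr}[\rho(n\rho)^{-1}]=1$. Whenever $\mathsf A+\mathsf B+z>0$, it follows that

$$\hat f\le2e^{d(1+z+C\epsilon)}\,\mathbb E_G\,e^{-d\langle G,(\mathsf B+z)G\rangle}=2e^{d(1+z+C\epsilon)}\frac{\det\mathsf A}{\det(\mathsf A+\mathsf B+z)}.\tag{14}$$

Let $\mathsf a,\mathsf b$ be freely independent with respect to a trace $\tau$. Give $\mathsf a$ the law of $1/\hat w$, and $\mathsf b$ the uniform law on the numbers $1/(np_i)$. The matrices $\mathsf A,\mathsf B$ have fixed finite spectra, with multiplicities converging to these laws, and their relative position is Haar. By the theorem of Collins and Male [17], the eigenvalue distribution of $\mathsf A+\mathsf B$ converges to the law of $\mathsf a+\mathsf b$, and w.h.p. all its eigenvalues lie in any given neighbourhood of the spectrum of $\mathsf a+\mathsf b$.

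So if $\mathsf a+\mathsf b+z$ is positive and invertible, (14) gives w.h.p.

$$d^{-1}\log\hat f\le1+z+\tau\log\mathsf a-\tau\log(\mathsf a+\mathsf b+z)+C\epsilon+o(1).$$

We have $\tau(\mathsf a^{-1})=\tau(\mathsf b^{-1})=1$, $\tau(\mathsf a^{-2})=\mathbb E\hat w^2$ and $\tau(\mathsf b^{-2})=n\gamma_\rho$. By (13) and Lemma 5 below, we can choose $z$, and then $\epsilon$, so that the limit of the right side is strictly less than $-\tau\log\mathsf b=-\Sigma/n$. Since $d=nm$, this proves Theorem 2(b). ∎

### B.3 An Inequality for Free Sums

**Lemma 5.** *Let $\mathsf a,\mathsf b$ be free, bounded, positive and invertible. Suppose that $\tau(\mathsf a^{-1})=\tau(\mathsf b^{-1})=1$ and $1/\tau(\mathsf a^{-2})+1/\tau(\mathsf b^{-2})<1$. Then for some real $z$ the operator $\mathsf a+\mathsf b+z$ is positive and invertible, and*

$$\tau\log(\mathsf a+\mathsf b+z)>1+z+\tau\log\mathsf a+\tau\log\mathsf b .$$

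*Proof.* We first show that the conditions $\tau(\mathsf a^{-1})=\tau(\mathsf b^{-1})=1$ alone imply $\mathsf a+\mathsf b\ge1$. This is the easy half of Lehner's formula [18].

On $L^2(\mathsf a)$, Cauchy–Schwarz gives $|\langle1,h\rangle|^2\le\langle h,\mathsf ah\rangle$. The free product Hilbert space factorizes as $L^2(\mathsf a)\otimes\mathcal K_{\mathsf a}$, where $\mathcal K_{\mathsf a}$ is spanned by the vacuum and the reduced words not beginning with an $\mathsf a$-letter. So $\mathsf a$ dominates the projection on $\mathcal K_{\mathsf a}$. Likewise $\mathsf b$ dominates the projection on $\mathcal K_{\mathsf b}$. These projections commute and every word lies in one of the two spaces, so their sum is at least $1$.

For $0<g\le1$ let $\omega_{\mathsf a}(g)\ge0$ solve $\tau[(\mathsf a+\omega_{\mathsf a})^{-1}]=g$. Define $\omega_{\mathsf b}$ in the same way, and put

$$z(g)=\omega_{\mathsf a}(g)+\omega_{\mathsf b}(g)-1/g .$$

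These functions are real analytic. The first step, applied to $g(\mathsf a+\omega_{\mathsf a})$ and $g(\mathsf b+\omega_{\mathsf b})$, gives $\mathsf a+\mathsf b+z(g)\ge0$ for every $g$.

We have $z(g)\to\infty$ as $g\to0$, while

$$z(1)=-1,\qquad z'(1)=1-\frac1{\tau(\mathsf a^{-2})}-\frac1{\tau(\mathsf b^{-2})}>0 .$$

So $z$ has a minimum $z_*<-1$. Let $g_*<1$ be its smallest minimizer. For $g<g_*$ we have $\mathsf a+\mathsf b+z(g)\ge z(g)-z_*>0$.

Additivity of the $R$-transform [19] states that $\tau[(\mathsf a+\mathsf b+z(g))^{-1}]=g$ for small $g$. By analyticity this holds on all of $(0,g_*)$. On that interval,

$$\tau\log(\mathsf a+\mathsf b+z(g))=\Xi(g):=\tau\log(\mathsf a+\omega_{\mathsf a})+\tau\log(\mathsf b+\omega_{\mathsf b})+\log g,$$

because both sides have derivative $gz'(g)$ and equal $-\log g+o(1)$ as $g\to0$.

The function $\Xi$ is defined on all of $(0,1]$, and $\Xi'=gz'$ there. Integrating by parts,

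$$(\Xi-z)(g_*)-(\Xi-z)(1)=\int_{g_*}^1(1-g)\,z'(g)\,dg=\int_{g_*}^1\big(z(g)-z_*\big)\,dg>0 .$$

Finally, $(\Xi-z)(1)=1+\tau\log\mathsf a+\tau\log\mathsf b$. So $z=z(g)$ has the required properties for $g$ slightly below $g_*$. ∎
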